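# Optimality of bidualization and the exact approximability of sparse support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear classification with a convex loss, a separable penalty and a bound on the number of features, together with the relaxation that replaces the regularizer by its biconjugate. We show that approximating the problem better than the worst-case gap of this relaxation is NP-hard. The gap is taken at large sparsity levels, under a fixed bound $\tau$ on the loss weight times the squared length of a feature. The result covers every nonnegative, nonconstant convex loss that is positive at the origin, smooth or not, and every even monotone penalty satisfying two growth conditions. For the sparse envelope, we express the gap through an extremal problem for sums of Poisson variables. For the sparse support vector machine, the threshold is $(1+t)^3/(1-t)$, where $t\in(0,1)$ solves $4t^2=\tau(1-t)$, and a deterministic linear-time rounding of the relaxed solution attains it. We also determine this threshold when a constant factor more features is allowed, and find that it always exceeds one.

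**Keywords** Biconjugate · Sparse envelope · Support vector machine · Approximation threshold · Rounding

## 1 Introduction

The subject of this paper is the problem

$$\min_{\mathbf w\in\mathbb R^p,\ \beta\in\mathbb R}\ g_k(\mathbf w)+f(\mathbf w,\beta), \tag{P$_k$}$$

in which

$$g_k(\mathbf w)=\begin{cases}\sum_{j=1}^p\varphi(w_j), & \|\mathbf w\|_0\le k,\\ \infty, & \text{otherwise,}\end{cases}\qquad f(\mathbf w,\beta)=C\sum_{i=1}^n\ell\big(y_i(\mathbf x_i^T\mathbf w+\beta)\big).$$

The convex loss $\ell$ and the penalty $\varphi$ are fixed. The input consists of the sparsity level $k$, a weight $C>0$, labels $\mathbf y\in\{-1,1\}^n$, and a matrix $\mathbf X$ with rows $\mathbf x_i^T$ (samples) and columns $\mathbf X_j$ (features).

### 1.1 Motivating models

**(I) Sparse support vector machines** The choice $\ell(z)=(1-z)_+$ and $\varphi(t)=t^2/2$ gives the support vector machine (SVM) restricted to $k$ features. For this penalty, $g_k^{**}$ is the *sparse envelope* $\mathcal S_k$ of Beck and Refael [6], which equals half the squared $k$-support norm of [2]. They compute $\mathcal S_k$ and its proximal mapping in expected linear time and use it to relax the sparse SVM. They do not determine how good the resulting lower bound is, or how to turn the relaxed solution into a $k$-sparse classifier.

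**(II) Mixed penalties** The closing section of [6] proposes studying other combinations of the $\ell_0$, $\ell_2$ and $\ell_p$ norms. Our assumptions allow any penalty $\varphi(t)=\lambda|t|^q+\psi(|t|)$ with $\lambda>0$ and $q\ge1$, where $\psi$ is concave and nondecreasing on $[0,\infty)$ and $\psi(0)=0$. Thus $\psi$ may be an $\ell_0$ term or a power with exponent below one.

### 1.2 The price of bidualization

Bidualization replaces (P$_k$) by the convex problem

$$\min_{\mathbf w,\beta}\ g_k^{**}(\mathbf w)+f(\mathbf w,\beta). \tag{R$_k$}$$

To measure its quality we fix the scale of the data. For $\tau>0$, let $\mathcal I_\tau$ be the class of rational data $(\mathbf X,\mathbf y,C)$, of any dimensions, in which both labels occur and

$$C\max_j\|\mathbf X_j\|_2^2\le\tau .$$

For features of unit length this just says $C\le\tau$. Nothing is assumed about rank, correlations or conditioning. We also allow an algorithm to use $\nu k$ features, where $\nu\ge1$ is fixed, the main case being $\nu=1$. The *gap* of bidualization is

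$$\Gamma(\tau,\nu)=\limsup_{k\to\infty}\ \sup_{\mathcal I_\tau}\ \frac{\operatorname{val}(\mathrm P_{\nu k})}{\operatorname{val}(\mathrm R_k)}. \tag{1.1}$$

Section 2 states the assumptions on $\ell$ and $\varphi$. Under them, we prove in Sect. 3 that every constant approximation ratio in $(1,\Gamma(\tau,\nu))$ is NP-hard to achieve. Hence, unless P = NP, no polynomial-time relaxation, semidefinite or otherwise, has a smaller worst-case gap than the biconjugate.

Section 4 treats the sparse envelope. We derive a formula for $\Gamma(\tau,\nu)$ and show that, when it is finite, randomized rounding comes arbitrarily close to it. Section 5 evaluates the formula for the SVM. If $t_0\in(0,1)$ solves $4t_0^2=\tau(1-t_0)$, the threshold is

$$G(\tau,\nu)=\begin{cases}\dfrac{(1+t_0)^3}{\nu(1-t_0)}, & 1\le\nu\le\dfrac{1+t_0}{1-t_0},\\[3mm] \Big(1+\dfrac{\tau}{2(\nu-1)}\Big)^2, & \nu>\dfrac{1+t_0}{1-t_0}.\end{cases} \tag{1.2}$$

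For example, $G(2,1)=27/4$. We have $G(\tau,1)=1+2\sqrt\tau+O(\tau)$ as $\tau\to0$, and $G(\tau,1)=2\tau+O(1)$ as $\tau\to\infty$.

For the quadratic penalty, (R$_k$) is equivalent to the Boolean relaxation of Pilanci, Wainwright and El Ghaoui [15], who gave conditions for exactness and proposed randomized rounding. Xie and Deng [19] and Yi and Li [20] derived approximation algorithms from it for least squares. Askari, d'Aspremont and El Ghaoui [4] bounded its gap in terms of the rank of $\mathbf X$.

Hardness of approximation is known for sparse solutions of linear inequalities [1] and for concave penalties [8]. Under a small-set expansion hypothesis, it is also known for the number of extra features needed in least squares [13]. To our knowledge, matching bounds for the sparse SVM were not known. Our general theorem is modeled on Raghavendra's [16], which converts semidefinite gaps of constraint satisfaction problems into hardness by a reduction from Unique Games. Here ordinary label cover suffices.

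**Notation** We write $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$. The all-ones vector is $\mathbf e$, and $\operatorname{val}(\cdot)$ denotes an optimal value. Problem (P$_{\nu k}$) has the constraint $\|\mathbf w\|_0\le\nu k$, and $k=\infty$ means that there is no constraint. We often specify a sample $\mathbf x$ by the linear form $\mathbf w\mapsto\mathbf x^T\mathbf w$.

## 2 Basic properties of the relaxation

The following assumption is in force throughout.

**Assumption 2.1**

(A) $\ell:\mathbb R\to[0,\infty)$ is convex and nonconstant, and $\ell(0)>0$.

(B) $\varphi:\mathbb R\to[0,\infty)$ is even and nondecreasing on $[0,\infty)$, and $\varphi(0)=0$. There are $q\ge1$ and $c_0>0$ such that $\varphi(st)\le s^q\varphi(t)$ for all $s\ge1$ and all $t$, and $\varphi(t)\ge c_0|t|$ for $|t|\ge1$.

By (A), $\ell$ has an affine minorant with nonzero slope. Since $\ell\ge0$, there are $\alpha,\alpha'>0$ such that

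$$\ell(z)+\ell(-z)\ge\alpha|z|-\alpha'\qquad(z\in\mathbb R). \tag{2.1}$$

For the same reason, and because both labels occur, $\beta$ stays bounded whenever $\mathbf w$ and $f(\mathbf w,\beta)$ do. By (B), $\varphi$ is continuous away from $0$, and $g_k$ is lower semicontinuous and coercive.

**Lemma 2.1** *Fix data in $\mathcal I_\tau$, a level $k\in\mathbb N\cup\{\infty\}$ and a rational $\varepsilon\in(0,1)$. Then*

*(a) $\operatorname{val}(\mathrm R_k)>0$;*

*(b) there are $\mathbf w^1,\dots,\mathbf w^m\in\mathbb Q^p$, with average $\bar{\mathbf w}$, and $\bar\beta\in\mathbb R$ such that $\frac1m\sum_h\|\mathbf w^h\|_0\le(1-\varepsilon)k$ and*

$$v_0\equiv\frac1m\sum_{h,j}\varphi(w^h_j)+f(\bar{\mathbf w},\bar\beta)<(1-\varepsilon)^{-q}\operatorname{val}(\mathrm R_k);$$

*(c) there is $\eta>0$ such that, for all $\mathbf w,\beta$ and all $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|_\infty\le\eta$,*

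$$g_{\nu k}(\mathbf w)+f(\mathbf w-\boldsymbol\Delta,\beta)\ge(1-\varepsilon)\operatorname{val}(\mathrm P_{\nu k}).$$

*Proof* (a) By (B), $\varphi(t)\ge c_0\min\{|t|,|t|^q\}$. Thus $g_k$, and hence $g_k^{**}$, dominates a coercive convex function that is positive outside the origin. The minimum in (R$_k$) is therefore attained. If it were zero, we would have $\mathbf w=\mathbf 0$ and $\ell(\beta)=\ell(-\beta)=0$, contradicting $\ell(0)>0$.

(b) Every vector is a convex combination of $1$-sparse vectors. The convex hull of $g_k$ is therefore finite, so it is continuous and equals $g_k^{**}$. Consequently there are a finitely supported $k$-sparse random vector $\mathbf W$ and a number $\bar\beta$ with

$$\mathbb E\,g_k(\mathbf W)+f(\mathbb E\mathbf W,\bar\beta)<\operatorname{val}(\mathrm R_k)/(1-\varepsilon).$$

By continuity, the probabilities and the nonzero entries of $\mathbf W$ can be taken rational. Now replace $\mathbf W$ by $\mathbf W/(1-\varepsilon)$ with probability $1-\varepsilon$, and by $\mathbf 0$ otherwise. The mean is unchanged, and the expected penalty is multiplied by at most $(1-\varepsilon)^{1-q}$. The resulting law is uniform on a finite list, with repetitions allowed.

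(c) Otherwise there are violating triples with $\boldsymbol\Delta\to\mathbf 0$. They are bounded. By lower semicontinuity, a limit point has objective value at most $(1-\varepsilon)\operatorname{val}(\mathrm P_{\nu k})$ in (P$_{\nu k}$). This is impossible, because $\operatorname{val}(\mathrm P_{\nu k})>0$ by (a) applied at level $\lfloor\nu k\rfloor$. □

## 3 Hardness of improving on the biconjugate

### 3.1 Real solutions of label cover

A *label cover* instance consists of a regular bipartite graph $(V,U,E)$ with $|V|=|U|=N$, and a map $\pi_e:[L]\to[L]$ for each edge. An assignment of symbols $a_v\in[L]$ to the vertices satisfies the edge $e=(v,u)$ if $\pi_e(a_v)=a_u$. The *value* of the instance is the largest fraction of edges that can be satisfied.

We use the following consequence of the PCP and parallel repetition theorems [3, 17], with regularity as in [10]:

> For every $\delta>0$ there is $L$ such that it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$.

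The usual statement has a biregular graph. Taking $|V|$ copies of each $u$ and $|U|$ copies of each $v$, and joining all copies of adjacent vertices, balances the sides without changing the value.

Given vectors $\mathbf z_v\in\mathbb R^L$ for $v\in U\cup V$, define the residuals

$$r_{e,b}=z_{u,b}-\sum_{a:\,\pi_e(a)=b}z_{v,a},\qquad e=(v,u)\in E,\ b\in[L]. \tag{3.1}$$

A satisfying assignment gives standard unit vectors with zero residuals. When the value is small, an approximate solution of bounded average $\ell_1$-norm must instead be small in the Euclidean norm at most vertices of $U$.

**Lemma 3.1** *Suppose that the value is at most $\delta$, that $\frac1N\sum_{v\in U\cup V}\|\mathbf z_v\|_1\le M$, and that $|r_{e,b}|\le\delta M$ for all $e,b$. Then*

$$\frac1N\sum_{u\in U}\|\mathbf z_u\|_2^{2/3}\le2(\delta M^2)^{1/3}.$$

*Proof* Give each vertex $v$, independently, the symbol $a$ with probability proportional to $|z_{v,a}|$. If $\mathbf z_v=\mathbf 0$, choose the symbol arbitrarily. The probability $p_e$ that $e=(v,u)$ is satisfied obeys

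$$p_e\|\mathbf z_u\|_1\|\mathbf z_v\|_1=\sum_b|z_{u,b}|\sum_{a:\,\pi_e(a)=b}|z_{v,a}|\ge\|\mathbf z_u\|_2^2-\delta M\|\mathbf z_u\|_1.$$

Hence

$$\|\mathbf z_u\|_2^{2/3}\le(p_e\|\mathbf z_u\|_1\|\mathbf z_v\|_1)^{1/3}+(\delta M\|\mathbf z_u\|_1)^{1/3}.$$

Average over the edges. The mean of $p_e$ is at most $\delta$, and by regularity each $\ell_1$-norm has mean at most $M$. Hölder's inequality then bounds each of the two averages by $(\delta M^2)^{1/3}$. □

### 3.2 From a gap to a reduction

We start from fixed data with a large gap and replace each feature by many copies. Each copy is shifted by a linear function of the vectors $\mathbf z_u$. A satisfying assignment produces shifts that cancel the fluctuations of the vectors $\mathbf w^h$ around $\bar{\mathbf w}$, so a sparse solution attains the relaxed value. If the label cover value is small, Lemma 3.1 makes the shifts negligible. Each $z_{v,a}$ is represented as the average of a large group of features, which keeps the new columns short.

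**Theorem 3.1** *Let Assumption 2.1 hold, and fix $\tau>0$ and $\nu\ge1$.*

*(a) Fix $\rho\in(1,\Gamma(\tau,\nu))$ and $k_0\in\mathbb N$. Given data in $\mathcal I_\tau$, an integer $k\ge k_0$ and a rational $T>0$, it is NP-hard to distinguish between*

$$\operatorname{val}(\mathrm P_k)\le T\qquad\text{and}\qquad\operatorname{val}(\mathrm P_{\nu k})>\rho T.$$

*(b) If $\varphi(t)\ge c_0|t|$ for all $t$, the same holds for $k=\infty$, with $\Gamma(\tau,\nu)$ replaced by $\sup_{\mathcal I_\tau}\operatorname{val}(\mathrm P_\infty)/\operatorname{val}(\mathrm R_\infty)$.*

*Proof* We prove both parts together. For (b), all sparsity levels are infinite and the cardinality estimates are omitted.

**Step 1: Constants.** Choose a rational $\varepsilon\in(0,\frac12)$, a level $k\ge4/\varepsilon^3$ and data $(\mathbf X,\mathbf y,C)\in\mathcal I_\tau$ such that $P=\operatorname{val}(\mathrm P_{\nu k})$ satisfies

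$$(1-2\varepsilon)(1-\varepsilon)^{q+1}P>\rho\operatorname{val}(\mathrm R_k). \tag{3.2}$$

These data, including their dimensions $n$ and $p$, are constants of the reduction. Take $\mathbf w^h,\bar{\mathbf w},\bar\beta,v_0,\eta$ from Lemma 2.1, and put $A=\max_h\|\mathbf w^h-\bar{\mathbf w}\|_\infty$. Choose a rational $T_0$ and an integer $K\ge4/\varepsilon$ with

$$v_0+2\varphi(1)/K<T_0\le(1-\varepsilon)^{-q}\operatorname{val}(\mathrm R_k). \tag{3.3}$$

Let $M=K(\nu k+P/c_0)$ in part (a), and $M=KP/c_0$ in part (b). Choose $\delta>0$ such that

$$2p\,(A/\eta)^{2/3}(\delta M^2)^{1/3}\le\varepsilon, \tag{3.4}$$

and let $L$ be the corresponding alphabet size. The notation $O(\cdot)$ below hides only the constants fixed so far. One further integer constant $d_0$ will be taken sufficiently large.

**Step 2: Construction.** Given a label cover instance, put

$$H=|E|L\ge N,\qquad d=d_0H,\qquad D=m^Ld^4,\qquad Q=KND.$$

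Denote the decision vector of the new problem by $\boldsymbol\omega$. There are two kinds of features.

- *Auxiliary features.* For each $v\in U\cup V$ and $a\in[L]$ there is a group of $D$ features. Let $z_{v,a}$ be the average of $\boldsymbol\omega$ over this group, and define $r_{e,b}$ by (3.1).
- *Main features.* For each $j\in[p]$ there is a set $J_j$ of $Q$ features. Each carries a tag $(u,h)$, where $u\in U$ and $h:[L]\to[m]$. All $Nm^L$ tags occur equally often in $J_j$.

For $\iota\in J_j$ with tag $(u,h)$, define the linear form

$$\Delta_\iota=\sum_{b\in[L]}\big(w_j^{h(b)}-\bar w_j\big)z_{u,b}.$$

There are also two kinds of samples.

- For each $i\in[n]$ and $(\iota_1,\dots,\iota_p)\in J_1\times\dots\times J_p$, include the sample $\sum_jx_{ij}(\omega_{\iota_j}-\Delta_{\iota_j})$ with label $y_i$.
- For each pair $(e,b)$, each sign and each of the two labels, include $Q^{p-1}D/d$ copies of the sample $\pm d^2r_{e,b}$.

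Set $C'=CQ^{1-p}$, $k'=\lfloor(1-\varepsilon/2)kQ\rfloor$ and $T=QT_0$. The construction takes polynomial time, and $k'\ge k_0$ if $d_0$ is large.

Draw $\iota_j\in J_j$ independently and uniformly, and write $\mathbf w=(\omega_{\iota_j})_{j\in[p]}$ and $\boldsymbol\Delta=(\Delta_{\iota_j})_{j\in[p]}$. Apart from the cardinality constraint, the new objective function is

$$F(\boldsymbol\omega,\beta)=Q\,\mathbb E\Big[\sum_j\varphi(w_j)+f(\mathbf w-\boldsymbol\Delta,\beta)\Big]+\sum_{\iota\text{ auxiliary}}\varphi(\omega_\iota)+\frac{CD}{d}\sum_{e,b}\sum_{\pm,\pm}\ell(\pm d^2r_{e,b}\pm\beta). \tag{3.5}$$

**Step 3: The new data lie in $\mathcal I_\tau$.** For each $i$, a main feature in $J_j$ has coefficient $x_{ij}$ in $Q^{p-1}$ samples, and it appears nowhere else. Its squared length times $C'$ is thus $C\|\mathbf X_j\|_2^2\le\tau$.

The coefficients of an auxiliary feature have absolute value at most $A\|\mathbf x_i\|_1/D$ in samples of the first kind, and at most $d^2/D$ in samples of the second kind. Its squared length times $C'$ is therefore at most

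$$\frac{CQA^2}{D^2}\sum_i\|\mathbf x_i\|_1^2+\frac{4CHd^3}{D}=O(1/d_0),$$

which is below $\tau$ for large $d_0$.

**Step 4: Value one.** Let $(a_v)$ satisfy all edges. Set $\boldsymbol\omega$ to $1$ on the groups $(v,a_v)$ and to $0$ on the other auxiliary features. For $\iota\in J_j$ with tag $(u,h)$, set $\omega_\iota=w_j^{h(a_u)}$.

All residuals vanish, and $\mathbf w-\boldsymbol\Delta=\bar{\mathbf w}$ identically. For a uniform tag, $h(a_u)$ is uniform on $[m]$. Hence

$$\|\boldsymbol\omega\|_0\le(1-\varepsilon)kQ+2Q/K\le(1-\varepsilon/2)kQ,$$

so $\boldsymbol\omega$ is $k'$-sparse. Moreover, by (3.5) and (3.3), for large $d_0$,

$$F(\boldsymbol\omega,\bar\beta)\le Q\big(v_0+2\varphi(1)/K+O(1/d_0)\big)\le T.$$

**Step 5: Value at most $\delta$.** Let $\|\boldsymbol\omega\|_0\le\nu k'$. We claim that

$$F(\boldsymbol\omega,\beta)\ge(1-2\varepsilon)(1-\varepsilon)QP. \tag{3.6}$$

By (3.2) and (3.3) the right-hand side exceeds $\rho T$, so the claim completes the proof. We may assume that $F(\boldsymbol\omega,\beta)\le QP$.

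Every nonzero $t$ satisfies $|t|\le1+\varphi(t)/c_0$, and in part (b) even $|t|\le\varphi(t)/c_0$. In both cases $\|\boldsymbol\omega\|_1\le MND$, and therefore $\frac1N\sum_v\|\mathbf z_v\|_1\le M$.

By convexity and (2.1), the four losses attached to $(e,b)$ in (3.5) sum to at least $2(\alpha d^2|r_{e,b}|-\alpha')$. All terms of (3.5) are nonnegative, so

$$|r_{e,b}|\le\frac{KNP}{2C\alpha d}+\frac{\alpha'}{\alpha d^2}=O(1/d_0).$$

For large $d_0$ this is at most $\delta M$, and Lemma 3.1 applies.

Condition on the vertex $u$ in the tag of $\iota_j$. Then $\Delta_{\iota_j}$ is a sum of independent centered variables, and its second moment is at most $A^2\|\mathbf z_u\|_2^2$. Jensen's inequality and Lemma 3.1 give

$$\mathbb E|\Delta_{\iota_j}|^{2/3}\le2A^{2/3}(\delta M^2)^{1/3}.$$

By Markov's inequality, a union bound and (3.4), $\Pr(\|\boldsymbol\Delta\|_\infty>\eta)\le\varepsilon$.

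Finally, $\|\mathbf w\|_0$ is a sum of independent indicators with mean at most $\nu k'/Q\le(1-\varepsilon/2)\nu k$. Chebyshev's inequality gives

$$\Pr(\|\mathbf w\|_0>\nu k)\le\frac4{\varepsilon^2\nu k}\le\varepsilon.$$

Thus, with probability at least $1-2\varepsilon$, Lemma 2.1(c) bounds the bracket in (3.5) from below by $(1-\varepsilon)P$. This proves (3.6). □

The range of $\rho$ is sharp whenever (R$_k$) can be solved in polynomial time. Indeed, for $\rho>\Gamma(\tau,\nu)$ and all large $k$, comparing $\operatorname{val}(\mathrm R_k)$ with $T$ separates the two cases, by (1.1).

**Remark 3.1** (other normalizations) Theorem 3.1 remains true if $\mathcal I_\tau$ is defined by $C\max_j\|\mathbf X_j\|_r^r\le\tau$ for a fixed $r>1$. Only Step 3 is affected, where the bound for an auxiliary feature becomes $O(d^{2r}/D^{r-1})$. It suffices to replace $d^4$ in the definition of $D$ by a sufficiently high power of $d$.

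**Remark 3.2** Writing label cover constraints as linear equations, and testing the vectors through random linear combinations of their entries, are devices used by Guruswami, Raghavendra, Saket and Wu [11] for geometric problems. In our setting sparsity supplies an $\ell_1$ bound, which forces these combinations to be close to zero.

## 4 The gap of the sparse envelope

From now on $\varphi(t)=t^2/2$, so that $g_k^{**}=\mathcal S_k$. By [6, Lemma 2.2], with the convention $0/0=0$,

$$2\mathcal S_k(\mathbf w)=\min\Big\{\sum_j w_j^2/u_j:\ \mathbf 0\le\mathbf u\le\mathbf e,\ \mathbf e^T\mathbf u\le k\Big\}. \tag{4.1}$$

If $\|\mathbf w\|_0\le k$, then $2\mathcal S_k(\mathbf w)=\|\mathbf w\|_2^2$. Otherwise, by [6, Lemma 2.5], a minimizer is $u_j=\min\{|w_j|/\theta,1\}$, where $\theta>0$ is determined by $\mathbf e^T\mathbf u=k$. The root search of [6] finds $\theta$ in expected linear time, and in worst-case linear time if its pivots are chosen as medians.

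### 4.1 An extremal problem for Poisson sums

A *Poisson sum* is a random variable

$$Z=m+\sum_lb_l(Y_l-\lambda_l),$$

where the sum is finite and possibly empty, $m,b_l\in\mathbb R$, and the $Y_l$ are independent Poisson variables with means $\lambda_l>0$.

**Definition 4.1** A *test family* is a finite list of Poisson sums $Z_i$ with weights $\gamma_i>0$ such that $\sigma\equiv\sum_i\gamma_i\operatorname{Var}Z_i\le\tau$. For such a family, let

$$\Phi(s)=\frac{s^2}2+\sum_i\gamma_i\,\mathbb E\,\ell(sZ_i),\qquad \Psi=\frac12+\frac{(\nu-1)\sigma}{2\tau}+\sum_i\gamma_i\,\ell(\mathbb EZ_i).$$

We denote by $\Lambda$ the supremum of $\inf_{s\in\mathbb R}\Phi(s)/\Psi$ over all test families.

Taking $Z\equiv0$ with a large weight shows that $\Lambda\ge1$. We will prove that $\Gamma(\tau,\nu)=\Lambda$.

### 4.2 Rounding and worst-case data

For $S\subseteq[p]$, let $V(S)$ be the minimum of $\frac12\|\mathbf w\|_2^2+f(\mathbf w,\beta)$ over all $\beta$ and all $\mathbf w$ supported in $S$. Computing $V(S)$ is a convex problem. The next lemma samples $S$ independently, in the manner of [15]. Its analysis uses a comparison with Poisson variables of the kind that appears in [5, 14].

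**Lemma 4.1** *Let $\varepsilon\in(0,1)$, $k\ge\varepsilon^{-3}$ and $\|\mathbf w\|_0>k$, and let $\mathbf u$ be the minimizer in (4.1) described above. Form $S$ by including each $j$ independently with probability $v_j=\min\{1,(1-\varepsilon)\nu u_j\}$. Then $\Pr(|S|\le\nu k)\ge1-\varepsilon$, and for every $\beta$,*

$$\mathbb E\,V(S)\le\frac{\Lambda}{1-\varepsilon}\big(\mathcal S_k(\mathbf w)+f(\mathbf w,\beta)\big).$$

*Proof* The mean and the variance of $|S|$ are at most $(1-\varepsilon)\nu k$, so the first claim follows from Chebyshev's inequality. Put

$$h_1=\sum_{v_j=1}w_j^2,\qquad h_2=\sum_{0<v_j<1}w_j^2/v_j.$$

By (4.1), $h_1+\nu h_2\le2\mathcal S_k(\mathbf w)/(1-\varepsilon)$. Let $\xi_j$ be the indicator of $j\in S$, and let $\hat w_j=w_j\xi_j/v_j$, with $\hat w_j=0$ when $w_j=0$. Then $\mathbb E\hat{\mathbf w}=\mathbf w$ and $\mathbb E\|\hat{\mathbf w}\|_2^2=h_1+h_2$.

Obtain $Z_i$ from $y_i(\mathbf x_i^T\hat{\mathbf w}+\beta)$ by replacing each $\xi_j$ with $0<v_j<1$ by an independent Poisson variable $Y_j$ of mean $v_j$. With the weights $\gamma_i=C/(h_1+h_2)$,

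$$\sigma=\frac C{h_1+h_2}\sum_{0<v_j<1}\|\mathbf X_j\|_2^2\frac{w_j^2}{v_j}\le\frac{\tau h_2}{h_1+h_2}.$$

So this is a test family, and $(h_1+h_2)\Psi\le\frac12(h_1+\nu h_2)+f(\mathbf w,\beta)$.

Every convex function $\chi$ satisfies $\chi(Y_j)\ge\chi(0)+Y_j(\chi(1)-\chi(0))$, because $Y_j$ is an integer. Hence $\mathbb E\chi(Y_j)\ge\mathbb E\chi(\xi_j)$. Replacing the variables one at a time gives, for every $s$,

$$\mathbb E\,V(S)\le\mathbb E\Big[\tfrac12\|s\hat{\mathbf w}\|_2^2+f(s\hat{\mathbf w},s\beta)\Big]\le(h_1+h_2)\Phi(s).$$

The result follows from $\inf_s\Phi(s)\le\Lambda\Psi$. □

**Lemma 4.2** $\Gamma(\tau,\nu)\ge\Lambda$.

*Proof* We first note that $\inf_s\Phi(s)$ is lower semicontinuous when the weights converge and the variables $Z_i$ converge in distribution. Indeed, near-minimizers are bounded because $\Phi(0)$ is. Along a convergent subsequence of them, Fatou's lemma for convergence in distribution applies to the nonnegative continuous function $\ell$.

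Since $\Psi$ is continuous in the parameters, it therefore suffices to prove $\Gamma(\tau,\nu)\ge\inf\Phi/\Psi$ for families with rational parameters $\gamma_i,m_i,b_{il},\lambda_{il}$ and with $\sigma<\tau$.

Fix a rational $\kappa\in(\sigma/\tau,1)$, a positive integer $L$ such that all $\lambda_{il}L$ are integers, and a large integer $d$. For large $k$, put

$$k_1=\lfloor\nu k\rfloor,\qquad B=k_1/\kappa,\qquad a=\lfloor k^{1/4}\rfloor,\qquad k_2=\lceil(1-\kappa)B/a^2\rceil.$$

Note that $k_2$ is of order $\sqrt k$. Take $Lk_1$ *light* features and $k_2$ *heavy* features, and define

$$\mu=\frac1{k_1}\sum_{j\text{ light}}w_j,\qquad\mu'=\frac1{ak_2}\sum_{j\text{ heavy}}w_j.$$

With $j_{lr}$ denoting independent uniform light indices, we prescribe

$$f(\mathbf w,0)=B\sum_i\gamma_i\,\mathbb E\,\ell\Big(m_i\mu+\sum_lb_{il}\sum_{r=1}^{\lambda_{il}L}\big(w_{j_{lr}}-\mu/L\big)\Big)+\frac Bd\sum_\pm\ell\big(\pm d^2(\mu-\mu')\big). \tag{4.2}$$

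This is a finite sum of terms $\gamma\,\ell(\mathbf x^T\mathbf w)$ with rational $\gamma$ and $\mathbf x$. To realize it, choose $C$ so that all the numbers $\gamma/(2C)$ are integers, and include that many copies of both $(\mathbf x,1)$ and $(-\mathbf x,-1)$. Then $f(\mathbf w,\beta)\ge f(\mathbf w,0)$ by convexity, and $C\|\mathbf X_j\|_2^2=\sum\gamma x_j^2$.

In the $i$th random form in (4.2), the coefficient of a light feature has mean $m_i/k_1$ and variance at most $\operatorname{Var}Z_i/k_1$. Hence $C\|\mathbf X_j\|_2^2\le\sigma/\kappa+O(1/k)$ for light features. For heavy features, $C\|\mathbf X_j\|_2^2=2Bd^3/(ak_2)^2=O(1/k_2)$. The data therefore belong to $\mathcal I_\tau$ for large $k$.

To bound the relaxation, take $w_j=1/L$ on light features and $w_j=a$ on heavy ones, so that $\mu=\mu'=1$. In (4.1), use $u_j=(k-k_2)/(Lk_1)$ and $u_j=1$, respectively. This gives $2\mathcal S_k(\mathbf w)\le k_1^2/(k-k_2)+k_2a^2$, and so

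$$\frac{\operatorname{val}(\mathrm R_k)}B\le\frac{1+(\nu-1)\kappa}2+\sum_i\gamma_i\ell(m_i)+\frac{2\ell(0)}d+o(1). \tag{4.3}$$

Now let $\|\mathbf w\|_0\le\nu k$, and choose a set $S$ of $k_1$ light features containing the light part of its support. The function $\frac12\|\mathbf w\|_2^2+f(\mathbf w,0)$ is convex and invariant under permutations of $S$ and of the heavy features. For a lower bound we may thus assume that $\mathbf w$ equals $s$ on $S$, equals $s'a$ on the heavy features, and vanishes elsewhere. By (2.1), its value divided by $B$ is at least

$$\frac{\kappa s^2}2+\frac{(1-\kappa)s'^2}2+\sum_i\gamma_i\,\mathbb E\,\ell(sZ_i^L)+\alpha d|s-s'|-\frac{\alpha'}d.$$

Here $Z_i^L$ is $Z_i$ with each Poisson variable replaced by a binomial variable with parameters $\lambda_{il}L$ and $1/L$. Let $\Phi_L$ be the corresponding version of $\Phi$.

If $|s|\le\alpha d$, then $\frac{1-\kappa}2s'^2+\alpha d|s-s'|\ge\frac{1-\kappa}2s^2$. If $|s|>\alpha d$ and $d$ is large, then $\kappa s^2/2\ge\Phi_L(0)$. Therefore

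$$\operatorname{val}(\mathrm P_{\nu k})/B\ge\inf\Phi_L-\alpha'/d. \tag{4.4}$$

Divide (4.4) by (4.3), and let successively $k\to\infty$, $d\to\infty$, $L\to\infty$ and $\kappa\to\sigma/\tau$. Since $Z_i^L\to Z_i$ in distribution, the semicontinuity noted at the start gives the claim. □

**Theorem 4.1** *Let $\varphi(t)=t^2/2$, and let $\ell$ satisfy Assumption 2.1(A). Then*

*(a) $\Gamma(\tau,\nu)=\Lambda$;*

*(b) if (R$_k$) and the problems defining $V(S)$ can be solved to any fixed relative accuracy in polynomial time, then for every fixed $\rho>\Lambda$ there is a randomized polynomial-time algorithm with the following guarantee. For all data in $\mathcal I_\tau$ and all $k$, with probability at least $1/2$, it returns a feasible point of (P$_{\nu k}$) of value at most $\rho\operatorname{val}(\mathrm P_k)$.*

*Proof* Let $k\ge\varepsilon^{-3}$, and let $(\mathbf w,\beta)$ have value $v$ in (R$_k$). If $\|\mathbf w\|_0\le k$, it is feasible for (P$_{\nu k}$) with the same value. Otherwise, Lemma 4.1 gives

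$$\mathbb E\big[V(S)\ \big|\ |S|\le\nu k\big]\le(1-\varepsilon)^{-2}\Lambda v.$$

As $\Lambda\ge1$, in both cases $\operatorname{val}(\mathrm P_{\nu k})\le(1-\varepsilon)^{-2}\Lambda v$. Together with Lemma 4.2, this proves (a).

For (b), Markov's inequality shows that a single draw has $|S|\le\nu k$ and $V(S)\le(1-\varepsilon)^{-3}\Lambda v$ with probability at least $\varepsilon(1-\varepsilon)$. Choose $\varepsilon$ small in terms of $\rho$, solve (R$_k$), and keep the best feasible set among $O(1/\varepsilon)$ draws. If $k<\varepsilon^{-3}$, enumerate all supports of size at most $k$ instead. □

## 5 The threshold for sparse support vector machines

### 5.1 Rounding in linear time

For the hinge loss the rounding can be made deterministic, and its guarantee holds for every $k$. We derandomize the ordered pivotal sampling of Deville and Tillé [9]. The variance bound behind the next lemma is closely related to Chauvet's comparison of that method with sampling with replacement [7]. It plays the role that Maurey's sampling argument plays in [18].

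**Lemma 5.1** *Let $\mathbf B\in\mathbb R^{n\times p}$ and $\mathbf v\in[0,1]^p$, and suppose that the components of $\mathbf v$ lying in $(0,1)$ sum to an integer $r$. In $O(np)$ operations one can find $\boldsymbol\xi\in\{0,1\}^p$ that agrees with $\mathbf v$ on its integer components and satisfies*

$$\mathbf e^T\boldsymbol\xi=\mathbf e^T\mathbf v,\qquad\|\mathbf B(\boldsymbol\xi-\mathbf v)\|_2^2\le r\max_j\|\mathbf B_j\|_2^2.$$

*Proof* Start from $\boldsymbol\xi=\mathbf v$. Scan its fractional components until their sum first reaches at least $1$, say at index $j_0$. Let $I$ be the set of fractional indices before $j_0$, and put

$$a=\sum_{j\in I}\xi_j\in(0,1),\qquad b=\xi_{j_0},\qquad c=a+b-1\in[0,1).$$

Consider the following random update $\boldsymbol\xi'$. Draw $j\in I$ with probability $\xi_j/a$, set the other components in $I$ to zero, and let

$$(\xi'_j,\xi'_{j_0})=\begin{cases}(1,c)&\text{with probability }(1-b)/(1-c),\\(c,1)&\text{with probability }(1-a)/(1-c).\end{cases}$$

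Given $j$, this pair has mean $(a,b)$, so $\mathbb E\boldsymbol\xi'=\boldsymbol\xi$.

Write $\mathbf e_j$ for the standard unit vectors. On $I\cup\{j_0\}$ we have $\boldsymbol\xi'=c\,\mathbf e_{j_0}+\mathbf q$, where $\mathbf q$ is either $\mathbf e_j$ or $c\,\mathbf e_j+(1-c)\mathbf e_{j_0}$. Thus $\boldsymbol\xi'-\boldsymbol\xi=\mathbf q-\mathbb E\mathbf q$ with $\mathbf q$ in the unit simplex, and

$$\mathbb E\|\mathbf B(\boldsymbol\xi'-\mathbf v)\|_2^2\le\|\mathbf B(\boldsymbol\xi-\mathbf v)\|_2^2+\mathbb E\|\mathbf B\mathbf q\|_2^2\le\|\mathbf B(\boldsymbol\xi-\mathbf v)\|_2^2+\max_j\|\mathbf B_j\|_2^2.$$

Choose the best of the $2|I|$ outcomes and repeat. Each step preserves $\mathbf e^T\boldsymbol\xi$ and lowers the sum of the fractional components by one, so there are $r$ steps. If $\mathbf B(\boldsymbol\xi-\mathbf v)$ is maintained, a step costs $O(n|I|)$ operations. It removes at least $|I|$ fractional components, so the total cost is $O(np)$. □

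### 5.2 The hinge loss

**Theorem 5.1** *Let $\ell(z)=(1-z)_+$ and $\varphi(t)=t^2/2$. Fix $\tau>0$ and $\nu\ge1$, and let $G=G(\tau,\nu)$ be given by (1.2).*

*(a) Suppose that $\nu k$ is an integer. For data in $\mathcal I_\tau$, any $(\mathbf w,\beta)$ can be converted deterministically, in $O(np)$ arithmetic operations, into a feasible point of (P$_{\nu k}$) of value at most $G\cdot(\mathcal S_k(\mathbf w)+f(\mathbf w,\beta))$.*

*(b) $\Gamma(\tau,\nu)=G$. Consequently, every fixed ratio in $(1,G)$ is NP-hard to achieve on $\mathcal I_\tau$.*

*Proof* Let $t=\min\{t_0,\tau/(2(\nu-1))\}$, with $t=t_0$ if $\nu=1$. Since $1+\tau/(2t_0)=(1+t_0)/(1-t_0)$, both cases of (1.2) can be written as

$$G=\frac{(1+t)^2}\nu\Big(1+\frac\tau{2t}\Big)\ge(1+t)^2. \tag{5.1}$$

(a) If $\|\mathbf w\|_0\le\nu k$, return $(\mathbf w,\beta)$, noting that $\frac12\|\mathbf w\|_2^2\le\mathcal S_k(\mathbf w)$. Otherwise, find $\theta$ such that the numbers $v_j=\min\{|w_j|/\theta,1\}$ sum to $\nu k$. Put

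$$r=\sum_{v_j<1}v_j,\qquad h_1=\sum_{v_j=1}w_j^2,\qquad h_2=r\theta^2.$$

Let $\mathbf u$ attain the minimum in (4.1). If $v_j<1$, then

$$w_j^2/u_j\ge2\nu\theta|w_j|-\nu^2\theta^2u_j=\nu\theta^2v_j+\nu\theta^2(v_j-\nu u_j).$$

If $v_j=1$, then $|w_j|\ge\theta$. Using $1/u_j\ge2\nu-\nu^2u_j$ and $\nu\ge1$, we get

$$w_j^2/u_j\ge w_j^2+\theta^2(1/u_j-1)\ge w_j^2+\nu\theta^2(v_j-\nu u_j).$$

Since $\sum_j(v_j-\nu u_j)\ge0$, summation yields

$$h_1+\nu h_2\le2\mathcal S_k(\mathbf w). \tag{5.2}$$

Apply Lemma 5.1 with $\mathbf B_j=\theta\operatorname{sgn}(w_j)\mathbf X_j$, and set $\hat w_j=w_j+\theta\operatorname{sgn}(w_j)(\xi_j-v_j)$. Then

$$\|\hat{\mathbf w}\|_0=\nu k,\qquad\|\hat{\mathbf w}\|_2^2=h_1+h_2,\qquad C\|\mathbf X(\hat{\mathbf w}-\mathbf w)\|_2^2\le\tau h_2.$$

We return $(s\hat{\mathbf w},s\beta)$ with $s=1+t$. This dilation moves the samples away from the kink of the loss, so that the rounding error enters only quadratically. Specifically, for all real $z$ and $\zeta$,

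$$\big(1-s(z-\zeta)\big)_+\le s(1-z)_++(s\zeta-t)_+\le s(1-z)_++\frac{s^2\zeta^2}{4t}.$$

Apply this with $z=y_i(\mathbf x_i^T\mathbf w+\beta)$ and $\zeta=y_i\mathbf x_i^T(\mathbf w-\hat{\mathbf w})$, and sum over $i$. The value of the returned point is at most

$$\frac{s^2}2h_1+\frac{s^2}2\Big(1+\frac\tau{2t}\Big)h_2+sf(\mathbf w,\beta)\overset{(5.1)}{\le}G\Big(\frac{h_1+\nu h_2}2+f(\mathbf w,\beta)\Big).$$

Now (5.2) gives the claim.

(b) Apply (a) with $\lfloor\nu k\rfloor/k$ in place of $\nu$. Since $G$ is continuous in $\nu$, this gives $\Gamma(\tau,\nu)\le G$.

For the converse, put $b=2t/(1+t)$ and $\sigma=4t^2/(1-t)$. We have $\sigma\le\tau$ because $t\le t_0$. Consider the test family consisting of the single variable $Z=1-b(Y-\lambda)$ with weight $\sigma/(\lambda b^2)$, where $Y$ is Poisson with mean $\lambda$. Then $2\Psi=1+(\nu-1)\sigma/\tau$. Keeping only the event $Y=1$ gives

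$$\Phi(s)\ge\frac{s^2}2+\frac{\sigma e^{-\lambda}}{b^2}\big(1-s(1-b+b\lambda)\big).$$

We have $\sigma/b^2=(1+t)^2/(1-t)$ and $\sigma(1-b)/b^2=1+t$. Hence, as $\lambda\to0$, twice the minimum of the right-hand side over $s$ tends to

$$\frac{2(1+t)^2}{1-t}-(1+t)^2=\frac{(1+t)^3}{1-t}.$$

If $t=t_0$, then $2\Psi=\nu$. Otherwise $(\nu-1)/\tau=1/(2t)$, and $2\Psi=(1+t)/(1-t)$. In either case the quotient is $G$, so Lemma 4.2 gives $\Gamma(\tau,\nu)\ge G$. The hardness statement follows from Theorem 3.1. □

**Remark 5.1** Beck and Refael [6, Sect. 4] use the regularizer $\frac{1-\lambda}2\|\cdot\|_2^2+\lambda\mathcal S_k$, whose dual problem is smooth for $0<\lambda<1$. This regularizer lies between $\lambda\mathcal S_k$ and $\mathcal S_k$. Rounding an optimal solution of their relaxation therefore yields a $k$-sparse classifier with ratio $G(\tau,1)/\lambda$, which approaches the threshold as $\lambda\to1$.

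### 5.3 Other losses

**Corollary 5.1** *Let $\varphi(t)=t^2/2$, $\tau>0$ and $\nu\ge1$.*

*(a) For $\ell(z)=\frac12(1-z)_+^2$ and for $\ell(z)=\frac12(1-z)^2$, we have $\Gamma(\tau,\nu)=\max\{1,(1+\tau)/\nu\}$.*

*(b) For $\ell(z)=\ln(1+e^{-z})$ and fixed $\nu$, we have $\Gamma(\tau,\nu)=(1+o(1))\,\tau/(2\nu\ln\tau)$ as $\tau\to\infty$.*

*(c) For $\ell(z)=e^{-z}$ and for $\ell(z)=|1-z|$, we have $\Gamma(\tau,\nu)=\infty$. Thus every constant ratio is NP-hard to achieve.*

*Proof* We use Theorem 4.1(a).

**Upper bounds.** Note that $1+(\nu-1)\sigma/\tau\ge\nu\sigma/\tau$, since $\sigma\le\tau$. In (a), $\mathbb E\ell(Z)\le\ell(\mathbb EZ)+\frac12\operatorname{Var}Z$, and therefore

$$\frac{\Phi(1)}\Psi\le\max\Big\{1,\frac{1+\sigma}{1+(\nu-1)\sigma/\tau}\Big\}\le\max\Big\{1,\frac{1+\tau}\nu\Big\}.$$

In (b), let $\tau$ be large, and put $m_0=\ln\tau-3\ln\ln\tau$ and $m=\mathbb EZ$. For $m\ge m_0$, the bound of Jaakkola and Jordan [12],

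$$\ell(z)\le\ell(m)-\frac{z-m}2+\frac{\tanh(m/2)}{4m}(z^2-m^2),$$

gives $\mathbb E\ell(Z)\le\ell(m)+\operatorname{Var}Z/(4m_0)$. For $m<m_0$, since $\ell$ is decreasing and $1$-Lipschitz,

$$\mathbb E\ell(Z)\le\ell(m)+\sqrt{\operatorname{Var}Z}\le\Big(1+\frac{m_0}{\ell(m_0)}\Big)\ell(m)+\frac{\operatorname{Var}Z}{4m_0}.$$

Hence $\Phi(1)/\Psi\le1+\max\{\tau/(2\nu m_0),\,m_0/\ell(m_0)\}$, and $m_0/\ell(m_0)=O(\tau/\ln^2\tau)$.

**Lower bounds.** Fix $\lambda\in(0,\frac12)$. By adding one constant variable to a test family, we can make $\Phi$ arbitrarily large on $s\le1-\lambda$ while changing $\Psi$ arbitrarily little. For the three losses that vanish at $1$, use the constant $1$ with a large weight. For the other two, use a large constant $m'$ with weight $e^{(1-\lambda/2)m'}$. We may thus restrict the infimum to $s\ge1-\lambda$.

Take $Z=m-b(Y-\lambda)$ with weight $\tau/(\lambda b^2)$, where $Y$ is Poisson with mean $\lambda$. The event $Y=1$ gives

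$$\Lambda\ge\frac{\inf_{s\ge1-\lambda}\big\{s^2+2\tau b^{-2}e^{-\lambda}\,\ell\big(s(m-b+b\lambda)\big)\big\}}{\nu+2\tau\ell(m)/(\lambda b^2)}.$$

For (a), take $m=1$ and $b=1/\lambda$, let $\lambda\to0$, and recall that $\Lambda\ge1$. For (b), take $m=\ln\tau$ and $b=2m$, use $\ell(z)\ge-z$, and let first $\tau\to\infty$ and then $\lambda\to0$. For the exponential loss, take $m=0$ and let $b\to\infty$.

For the absolute loss, take $m=1$, so that $2\Psi=\nu$. The events $Y=0$ and $Y=1$ each have probability at least $\lambda e^{-\lambda}$, and the corresponding values of $sZ$ differ by $sb$. Hence $\Phi(s)\ge\tau e^{-\lambda}(1-\lambda)/b$ for $s\ge1-\lambda$, which tends to infinity as $b\to0$. □

**Remark 5.2** The kink of the hinge loss changes the answer qualitatively. For the squared hinge, the threshold falls to one once $\nu\ge1+\tau$. For the hinge itself, $G(\tau,\nu)>1$ always. Matching the best $k$-feature SVM with $\nu k$ features is therefore NP-hard for every constant $\nu$, however small the constant $\tau>0$ is.

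## 6 Concluding remarks

Under Assumption 2.1 and a fixed bound on the scale of the features, the biconjugate has the smallest worst-case gap at large sparsity levels among all polynomial-time relaxations, unless P = NP. For the sparse envelope, rounding converts this bound into sparse solutions, and for the SVM the threshold is the explicit quantity (1.2).

These are worst-case statements, and they do not exclude better guarantees for particular data models. For penalties other than $t^2/2$, our positive result concerns only the optimal value. It remains open to find a matching rounding procedure for all such penalties, and to derandomize Theorem 4.1 for a general loss.

## References

1. Amaldi, E., Kann, V.: On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theor. Comput. Sci. **209**, 237–260 (1998)
2. Argyriou, A., Foygel, R., Srebro, N.: Sparse prediction with the $k$-support norm. In: Advances in Neural Information Processing Systems 25, pp. 1457–1465 (2012)
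3. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**(3), 501–555 (1998)
4. Askari, A., d'Aspremont, A., El Ghaoui, L.: Approximation bounds for sparse programs. arXiv:2102.06742 (2021)
5. Barman, S., Fawzi, O., Fermé, P.: Tight approximation guarantees for concave coverage problems. In: Proceedings of STACS (2021)
6. Beck, A., Refael, Y.: Sparse regularization via bidualization. J. Glob. Optim. (2021). https://doi.org/10.1007/s10898-021-01089-w
7. Chauvet, G.: A comparison of pivotal sampling and unequal probability sampling with replacement. Stat. Probab. Lett. **121**, 1–5 (2017)
8. Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y., Yin, H.: Strong NP-hardness for sparse optimization with concave penalty functions. In: Proceedings of ICML (2017)
9. Deville, J.-C., Tillé, Y.: Unequal probability sampling without replacement through a splitting method. Biometrika **85**(1), 89–101 (1998)
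10. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM **45**(4), 634–652 (1998)
11. Guruswami, V., Raghavendra, P., Saket, R., Wu, Y.: Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms **12**(1) (2016)
12. Jaakkola, T.S., Jordan, M.I.: Bayesian parameter estimation via variational methods. Stat. Comput. **10**, 25–37 (2000)
13. Lin, H., Mirrokni, V., Woodruff, D.P.: The condition-number barrier in sparse least squares. arXiv:2608.02588 (2026)
14. Makarychev, K., Sviridenko, M.: Solving optimization problems with diseconomies of scale via decoupling. J. ACM **65**(6) (2018)
15. Pilanci, M., Wainwright, M.J., El Ghaoui, L.: Sparse learning via Boolean relaxations. Math. Program. **151**, 63–87 (2015)
16. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? In: Proceedings of STOC, pp. 245–254 (2008)
17. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**(3), 763–803 (1998)
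18. Shalev-Shwartz, S., Srebro, N., Zhang, T.: Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim. **20**(6), 2807–2832 (2010)
19. Xie, W., Deng, X.: Scalable algorithms for the sparse ridge regression. SIAM J. Optim. **30**(4), 3359–3386 (2020)
20. Yi, S., Li, Y.: Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738 (2026)
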